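\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\prob{\mathbb P}
\def\E{\mathbb E}
\def\naturals{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\F{{\sf F}}
\def\Fh{\widehat{\sf F}}
\def\Typ{{\sf T}}
\def\cD{{\mathcal D}}

\title{\Large\bf Sparse Counter Braids Achieve the Entropy\\
under Power-Law Tails: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A counter braid stores the sizes of many network flows in shared
registers, which pass their overflows along a directed acyclic graph.
Lu, Montanari and Prabhakar proved that sparse braids can store iid flow
sizes reliably at any rate above the entropy, provided the flow size
distribution has at most power-law tails and decreasing digit entropy.
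Their proof builds a growing hierarchy of non-binary sparse graph codes
and decodes one digit at a time.

We give a short, self-contained proof of this theorem. In place of
layers we use a single path of registers, to which each flow is attached
at a constant number of random places. The braid then stores one integer
linear form in the flow sizes, and the theorem follows from one collision
estimate and a union bound. The argument needs the tail assumption but
not the one on digit entropy, and it works for every register capacity,
including single bits. As in the original result, the decoder is not
required to be efficient.
\end{abstract}

\section{Introduction}

The subject of this paper is the optimality theorem for counter braids
\cite[Theorem 1]{LMP07}. We recall the problem, explain the change of
architecture that shortens the proof, and indicate where the ingredients
come from.

\noindent{\bf Background.} A router that counts the packets of $n$ flows
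must keep its counters in fast memory, which is scarce. Most flows are
short and a few are very long, so giving every flow a counter wide enough
for the longest one is wasteful. If the flow sizes are iid, Shannon's
theorem \cite{CT} says that their entropy is the least number of bits per
flow one can hope for. The difficulty is to approach this limit with a
representation that is cheap to update when a packet arrives.

\noindent{\bf Counter braids.} In a counter braid \cite{LMP07,LMPDK08},
a packet increments a few small registers, and a register that overflows
increments some others. Lu, Montanari and Prabhakar \cite{LMP07} showed
that braids with $O(n)$ edges achieve every rate above the entropy, for
distributions with at most power-law tails and decreasing digit entropy.
They take the register capacity $q$ to be a large prime and use one layer
of registers for each $q$-ary digit of the flow sizes. This requires
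estimates on the entropies of the digits, a schedule of layer sizes, a
recursive decoder that tracks the carries, and control of the kernels of
products of sparse random matrices modulo $q$.

We know of no other proof. Later work on counter braids, such as
\cite{LMP08,RG18}, is mainly concerned with message passing decoding.
Compressed arrays with fast updates and queries are constructed in
\cite{CSW09,BHKLZ26}, but those data structures are not bound by the
update rule of a braid.

The definition of a counter braid in \cite{LMP07} allows any directed
acyclic graph, and we arrange the registers in a path. They then behave
as the digits of one long counter. For example, let $q=2$, attach one
flow to registers $0$ and $3$, and attach another to registers $1$ and
$2$. After $x_1$ and $x_2$ packets, a long enough path displays
$9x_1+6x_2$ in binary. In general it displays $\sum_i a_ix_i$, where
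each $a_i$ is a sum of $k$ powers of $q$. What remains is to bound the
probability that $\sum_i a_iz_i=0$ for a fixed integer vector $z\ne0$.
Lemma~\ref{lemma:Collision} gives a bound that depends on $z$ only
through its number of non-zero entries, however large these entries are.
The flow sizes therefore never have to be split into digits, and none of
the four steps listed above is needed.

The tools are classical. Compressing a finite-alphabet source to a random
weighted sum was proposed by Sasamoto \cite{Sas03} and analyzed
rigorously by Merhav \cite{Mer11}. Their weights are uniform in an
exponentially long interval, which in a braid would cost order $n^2$
edges. The Fourier step that removes the coefficients $z_i$ is standard
in Littlewood--Offord theory; see \cite{Hal77}, and \cite{JK19} for an
extremal inequality of this kind for general distributions. The
generating function bound, and the separate treatment of nearby and
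distant competitors, come from the theory of low-density parity check
codes \cite{Gal63}, and versions of both appear in \cite{LMP07}. Our
contribution is the path architecture, together with the observation that
these tools apply to it directly.

\section{Counter Braids: Basic definitions}

The model is that of \cite{LMP07}. We write $\naturals=\{0,1,2,\dots\}$.

\begin{definition}
A \emph{counter braid} consists of an integer $q\ge2$, the
\emph{register capacity}, and a directed acyclic graph $G=(I,R,E)$. The
vertices are the \emph{inputs} $I=\{1,\dots,n\}$ and the
\emph{registers} $R$, and no edge enters an input.
\end{definition}

Input $i$ has a value $x_i$ and register $j$ has a value $y_j$, all
initially zero. A packet of flow $i$ adds one to $x_i$ and to every
register that $i$ points to. Then, as long as some register has value at
least $q$, such a register performs a \emph{carry}: it loses $q$, and
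every register it points to gains one. The \emph{storage function} $\F$
maps $x\in\naturals^n$ to the resulting vector $y\in\{0,\dots,q-1\}^R$.
For our braids, Lemma~\ref{lemma:Path} will show that $y$ does not depend
on the order of the packets or of the carries.

\subsection{Main result}

Let $X=(X_1,\dots,X_n)$ have iid entries with distribution $p$ on
$\naturals$, and let $H_2(p)=-\sum_xp(x)\log_2p(x)$. We say that $p$ has
\emph{at most power-law tails} if there are $A,\epsilon>0$ such that
$\prob\{X_1\ge x\}\le Ax^{-\epsilon}$ for all $x\ge1$.

\begin{definition}
A sequence of braids $G_n=(I_n,R_n,E_n)$ with $|I_n|=n$ is \emph{sparse}
if $|E_n|=O(n)$, and has \emph{asymptotic rate} $r$ if
$|R_n|(\log_2q)/n\to r$. It is \emph{reliable} for $p$ if there are
recovery functions $\Fh_n$ such that $\prob\{\Fh_n(\F(X))\ne X\}\to0$.
\end{definition}

\begin{thm}\label{thm:Main}
Let $p$ have at most power-law tails, let $r>H_2(p)$, and let $q\ge2$ be
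any integer. Then some sparse sequence of counter braids with register
capacity $q$ and asymptotic rate $r$ is reliable for $p$.
\end{thm}

This contains \cite[Theorem 1]{LMP07}, which assumes in addition that $p$
has decreasing digit entropy and is proved there for a large prime $q$.
Our braids are not layered, so we make no claim about the particular
layered ensemble studied in \cite[Theorem 2]{LMP07}.

\section{The architecture}

\subsection{Chaining}

The registers are numbered $0,\dots,M-1$, with an edge from $j$ to $j+1$
for each $j<M-1$. Input $i$ points to $k$ distinct registers
$s_{i1},\dots,s_{ik}$. This graph is acyclic and has $kn+M-1$ edges. Put
\begin{equation}\label{eq:Weights}
a_i=q^{s_{i1}}+\dots+q^{s_{ik}},\qquad a\cdot x=\sum_{i=1}^na_ix_i\,.
\end{equation}

\begin{lemma}\label{lemma:Path}
Every update terminates, and $\F(x)$ is the vector of $q$-ary digits of
$(a\cdot x)\bmod q^M$.
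\end{lemma}
\begin{proof}
A carry lowers $\sum_jy_j$ by at least $q-1$, so each update ends, with
all $y_j\in\{0,\dots,q-1\}$. A packet of flow $i$ adds $a_i$ to
$\sum_jy_jq^j$. A carry leaves this sum unchanged, unless it occurs at
the last register, in which case it subtracts $q^M$.
\end{proof}

Since a packet adds $k$ to $\sum_jy_j$, the first $N$ packets cause at
most $kN/(q-1)$ carries. As for an ordinary counter, the amortized cost
of an update is thus bounded, although a single update may be long.

\subsection{Recovery function}

Fix $h\in(H_2(p),r)$ and an integer $b>1/\epsilon$. The tail assumption
makes $\E[(1+X_1)^{1/b}]$ finite; fix a number $B$ larger than this
expectation. The \emph{typical set} $\Typ$ consists of the
$x\in\naturals^n$ such that
\begin{equation}\label{eq:Typical}
\prod_{i=1}^np(x_i)\ge2^{-nh},\qquad \sum_{i=1}^n(1+x_i)^{1/b}\le Bn\,.
\end{equation}
The first condition gives $|\Typ|\le2^{nh}$. The weak law of large
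numbers, applied to $-\log_2p(X_i)$ and to $(1+X_i)^{1/b}$, gives
$\prob\{X\in\Typ\}\to1$.

On input $y$, the recovery function returns the $x\in\Typ$ with
$\F(x)=y$ if there is exactly one, and the zero vector otherwise.

The second condition in (\ref{eq:Typical}) limits the number of typical
vectors near a given one. The following count is proved in
Section~\ref{sec:Aux}.

\begin{lemma}\label{lemma:Count}
Let $C_1=e^2\,b!\,B^b$. For $x\in\Typ$ and $1\le w\le n$, at most
$[C_1(n/w)^{b+1}]^w$ vectors of $\Typ$ differ from $x$ in exactly $w$
coordinates.
\end{lemma}

\subsection{Sparse graph ensemble and choice of the parameters}

Set
\[
\rho=\frac{r}{\log_2q},\qquad m=\lceil\rho n\rceil,\qquad
M=m+\lceil\sqrt n\,\rceil\,,
\]
so that $\rho\le m/n\le\rho+1$. The degree $k$ is chosen in
Section~\ref{sec:Proof} and does not depend on $n$. The braids are
therefore sparse and have asymptotic rate $r$.

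Draw the $kn$ positions $s_{ij}$ independently and uniformly from
$\{0,\dots,m-1\}$, and define $a$ by (\ref{eq:Weights}). An input may
draw the same position twice. We allow this in the estimates, and at the
end select an outcome in which it does not happen.

The top $M-m$ registers prevent wrap-around. Indeed, for $n$ large enough
and all $x\in\Typ$,
\begin{equation}\label{eq:NoWrap}
0\le a\cdot x\le n\,kq^m\,(Bn)^b<q^M\,.
\end{equation}

\section{Analysis of one collision}

For $\lambda>0$ define
\[
g(\lambda)=\max_{c\in\Z}\ \sum_{t\ge0,\ t\equiv c\ ({\rm mod}\ q)}
\frac{\lambda^t}{t!}\,.
\]
For $q=2$ this is $\cosh\lambda$. For every $q\ge2$,
\begin{align}
g(\lambda)&\le e^{\lambda^2}&&\text{if }\lambda\le1,\label{eq:Small}\\
e^{-\lambda}g(\lambda)&\to1/q&&\text{as }\lambda\to\infty.\label{eq:Large}
\end{align}
For (\ref{eq:Small}), note that a residue class contains at most one of
$t=0,1$, and that the terms with $t\ge2$ add up to at most $\lambda^2$.
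Hence $g(\lambda)\le1+\lambda^2$. For (\ref{eq:Large}), the sum over the
class of $c$ equals $q^{-1}\sum_{\omega^q=1}\omega^{-c}e^{\omega\lambda}$,
and ${\rm Re}\,\omega<1$ unless $\omega=1$.

\begin{lemma}\label{lemma:Collision}
Let $z\in\Z^n$ have exactly $w\ge1$ non-zero entries. For every integer
$\ell$ with $1\le\ell\le kw/2$ and every $\lambda>0$,
\begin{equation}\label{eq:Collision}
\prob\{a\cdot z=0\}\le\frac{\ell!}{(\lambda m)^\ell}\,g(\lambda)^m\,.
\end{equation}
\end{lemma}
\begin{proof}
We first remove the coefficients $z_i$. Let $s$ be uniform on
$\{0,\dots,m-1\}$, let $\phi(\xi)=\E\exp(2\pi\sqrt{-1}\,q^s\xi)$, and let
$S$ be a sum of $\ell$ independent copies of $q^s$. By Fourier inversion
and the arithmetic-geometric mean inequality,
\begin{align*}
\prob\{a\cdot z=0\}
&=\int_0^1\prod_{i:\,z_i\ne0}\phi(z_i\xi)^k\,d\xi\\
&\le\frac1w\sum_{i:\,z_i\ne0}\int_0^1|\phi(z_i\xi)|^{kw}\,d\xi\,.
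\end{align*}
Each integral in the last sum equals $\int_0^1|\phi|^{kw}$, because
$\phi$ has period one and $z_i$ is a non-zero integer. Since
$|\phi|\le1$ and $kw\ge2\ell$, Parseval's identity gives
\begin{align*}
\prob\{a\cdot z=0\}\le\int_0^1|\phi|^{2\ell}
&=\sum_c\prob\{S=c\}^2\\
&\le\max_c\prob\{S=c\}\,.
\end{align*}

Now fix $c$, and let $t_j$ count the summands of $S$ that equal $q^j$.
These counts are multinomial, so
\[
\prob\{S=c\}=\frac{\ell!}{(\lambda m)^\ell}
\sum_{t}\ \prod_{j=0}^{m-1}\frac{\lambda^{t_j}}{t_j!}\,,
\]
where $t\in\naturals^m$ runs over the solutions of $\sum_jt_j=\ell$ and
$\sum_jt_jq^j=c$. Read modulo $q^{j+1}$, the second equation confines
$t_j$ to at most one residue class modulo $q$ once $t_0,\dots,t_{j-1}$
are given. Keep only these constraints, and sum over $t_{m-1}$, then over
$t_{m-2}$, and so on down to $t_0$. Each of the $m$ summations
contributes a factor of at most $g(\lambda)$.
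\end{proof}

\section{Analysis of the decoder and proof of Theorem \ref{thm:Main}}
\label{sec:Proof}

\begin{proof}
Since $h<r$, by (\ref{eq:Large}) there is an integer $K\ge1$ with
\[
\eta\equiv q^{h/r}e^{-K}g(K)<1\,.
\]
Put $d=b+2$, $C_2=(2d/\rho)^{2d}e^{\rho+1}$ and $C=C_1C_2$. None of these
constants depends on $k$ or $n$. Fix an integer
\begin{equation}\label{eq:Degree}
k\ge\max\{4d,\ 4CK(\rho+1)\}\,.
\end{equation}

Let $n$ be large. For a given $a$, let $\Delta(a)$ be the probability,
over $X$, that $X\in\Typ$ and $a\cdot x'=a\cdot X$ for some other
$x'\in\Typ$. By the union bound,
\begin{equation}\label{eq:Union}
\E\,\Delta(a)\le\max_{x\in\Typ}\sum_{x'\in\Typ\setminus\{x\}}
\prob\{a\cdot(x'-x)=0\}\,.
\end{equation}
Fix $x$, and split the sum according to the number $w$ of coordinates in
which $x'$ differs from $x$.

\emph{Nearby vectors: $w\le n/(2C)$.} Apply Lemma~\ref{lemma:Collision}
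with $\ell=2dw\le kw/2$ and $\lambda=\sqrt{w/n}\le1$. By
$\ell!\le\ell^\ell$ and (\ref{eq:Small}), each term is at most
\[
\left(\frac{2dn}{m}\sqrt{\frac wn}\right)^{2dw}e^{wm/n}
\le\big[C_2(w/n)^d\big]^w\,.
\]
By Lemma~\ref{lemma:Count}, these terms add up to at most
\[
\sum_{1\le w\le n/(2C)}\left(\frac{Cw}{n}\right)^w
\le\frac Cn\sum_{w\ge1}w\,2^{1-w}=\frac{4C}{n}\,.
\]

\emph{Distant vectors: $w>n/(2C)$.} By (\ref{eq:Degree}) we have
$kw/2\ge K(\rho+1)n\ge Km$, so Lemma~\ref{lemma:Collision} applies with
$\ell=Km$ and $\lambda=K$. By Stirling's bound
$\ell!\le e\sqrt\ell\,(\ell/e)^\ell$, each term is at most
\[
e\sqrt{Km}\,\big[e^{-K}g(K)\big]^m\,.
\]
There are at most $2^{nh}\le q^{mh/r}$ such terms. Adding the two
contributions,
\[
\E\,\Delta(a)\le\frac{4C}{n}+e\sqrt{Km}\;\eta^m=O(1/n)\,.
\]

It remains to select the braid. Let $\cD$ be the event that every input
draws $k$ distinct positions. Then
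\[
\prob(\cD)\ge\Big(1-\frac{k^2}{2m}\Big)^n\longrightarrow
e^{-k^2/(2\rho)}>0\,,
\]
so some outcome in $\cD$ has
$\Delta(a)\le\E\,\Delta/\prob(\cD)=O(1/n)$. Let $G_n$ be the braid it
defines; for the finitely many small $n$, take any braid. By
Lemma~\ref{lemma:Path} and (\ref{eq:NoWrap}), two typical vectors $x,x'$
satisfy $\F(x)=\F(x')$ only if $a\cdot x=a\cdot x'$. The recovery
function therefore errs with probability at most
$\prob\{X\notin\Typ\}+\Delta(a)$, which tends to zero.
\end{proof}

\section{An auxiliary result}\label{sec:Aux}

\begin{proof}[Proof of Lemma \ref{lemma:Count}]
The coordinates in which $x'\in\Typ$ differs from $x$ can be chosen in
$\binom nw\le(en/w)^w$ ways. Put $\theta=w/(Bn)$. On these coordinates,
the $w$ positive integers $u_i=1+x'_i$ satisfy
$\exp(w-\theta\sum_iu_i^{1/b})\ge1$, by (\ref{eq:Typical}). The number of
choices for them is therefore at most
\begin{align*}
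\Big(e\sum_{u\ge1}e^{-\theta u^{1/b}}\Big)^w
&\le\Big(e\int_0^\infty e^{-\theta u^{1/b}}\,du\Big)^w\\
&=\big[e\,b!\,(Bn/w)^b\big]^w\,.
\end{align*}
Multiplying the two counts gives the claim.
\end{proof}

\end{document}
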